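# ByBET: Byzantine SGD with Optimal Finite-Memory Reputation Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much a server must remember about its workers when it weights their gradients by reputation, as in the ByGARS++ algorithm of Regatti, Chen and Gupta. Let each worker's weight be any function of its last $N$ inner products with an auxiliary gradient, and let a fraction $f$ of the workers be adaptive attackers. For smooth losses with stochastic gradients of norm at most one, the best possible breakdown point is exactly $1-2^{-(N+1)}$. The smallest long-run squared gradient norm is asymptotic to $N^{-1}\log\frac1{1-f}$. One parameter-free rule, ByBET, attains both. Linear rules, such as moving averages, have error of order $N^{-1/2}$ at best. We also find the optimum when the useful workers may flip their signs. Finally, we determine the time that any rule with bounded steps needs to reach a given error. Its logarithm follows an explicit entropy formula, and becomes linear in $N$ near the optimal error.

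## 1 Introduction

In distributed and federated learning, a server updates a model with gradients computed on machines that it does not control. A single Byzantine worker can defeat plain averaging [2], and robust aggregators need an honest majority. A server with some auxiliary data can dispense with that majority by testing what it receives.

ByGARS++ [1] does this after the fact. The server applies each gradient at once, with a weight earned in earlier rounds. Only then does it compare the gradient with an auxiliary one and revise the sender's *reputation score*. Testing therefore never delays training. The analysis in [1] covers any number of attackers, but their behavior must be stationary, and the scores average over an ever longer past.

Workers are compromised and repaired, however, and records expire. A reputation should forget, and forgetting lets an attacker earn trust, spend it and start again. We ask: **how many attackers can a reputation with $N$ rounds of memory survive, and how accurately can it train?**

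One might expect the error to be of order $N^{-1/2}$. A benign worker's inner products have mean $\|\nabla F\|^2$, and $N$ noisy samples cannot distinguish a smaller mean from zero. But the server need not identify anyone. It can open an account of one unit for each worker in each round, and bet the balance on that worker for $N+1$ rounds. An attacker can lose at most the unit. A benign worker's account grows in expectation to about $(1+\|\nabla F\|^2)^{N+1}$. If the weights are the stakes, the total winnings measure the decrease of the loss. We show that this scheme is optimal.

**Table 1:** Optimal guarantees with memory $N$. Each entry has a matching attack. $N'$ is the least odd integer that is at least $N$.

| Rules | Non-attacking workers | Breakdown point | Error as $N\to\infty$ |
|---|---|---|---|
| All | benign | $1-2^{-(N+1)}$ | $\frac1N\log\frac1{1-f}$ |
| All | benign or sign-flipped | $1-2^{-N}$ | $\frac1N\operatorname{arcosh}\frac1{1-f}$ |
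| Linear | either case | $1-\frac1{N'+1}$ | $\sqrt{\frac{f}{(1-f)N}}$ |

**Our Contributions:**

1. We find the exact breakdown point and the sharp asymptotic error over all reputation rules with memory $N$, together with rules that attain them (Theorem 1).
2. We solve the same problem for linear rules, and find the sharp asymptotic error of ByGARS++ with a small fixed forgetting rate (Theorem 2).
3. We determine the tradeoff between memory, error and training time, with the sharp constant in the exponent (Theorem 3).

## 2 Related Work

**Byzantine SGD (honest majority):** Alistarh et al. [3] use the workers' histories to filter attackers. Karimireddy et al. [4] prove that algorithms which cannot link a worker's messages across rounds have an error floor, and they remove it with momentum. Dorfman et al. [5] let the set of attackers change.

**Byzantine SGD (auxiliary data):** Zeno [6], FLTrust [7] and Bant [8] test the current message before using it. The authors of Bant observe that smoothed weights let attackers keep their trust, and add a current-round test for this reason. ADAPT [9] analyzes particular reputation filters under non-stationary attacks. We know of no earlier result that optimizes over the rules that use past tests only.

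**Bounded recall and reputation:** The closest work is by Schneider and Vodrahalli [10]. They show that the optimal per-round regret with $m$ experts and recall $N$ is $\Theta(\sqrt{\log m/N})$. Used to weight workers, such a bound certifies progress only while the benign mean score exceeds that level. Theorem 1 goes quadratically below it, and so cannot be deduced from a worst-case regret bound. Our overlapping accounts use their idea of averaging over restarts.

Several other ingredients have precedents. Resnick and Sami [11] limit an attacker's damage to an initial endowment. Deriving bets from a terminal payoff goes back to Cover [12], and Kapralov and Panigrahy [13] trade regret against very small worst-case loss. Our basic score is a windowed Shiryaev–Roberts statistic [14]. The attack in Appendix B censors a likelihood ratio, as in Huber's robust tests [15]. Liu and Skrzypacz [16] study cycles of trust and betrayal under limited records in an equilibrium model.

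## 3 Problem setup

A server minimizes $F:\mathbb R^d\to\mathbb R$ with $m=n+b$ workers. Of these, $n\ge1$ are *regular* and $b\ge1$ are attackers, and the server does not know which. Put
$$f=b/m,\qquad \Lambda=\log(m/n)=\log\tfrac1{1-f}.$$

In round $t=0,1,\dots$, worker $i$ sends $h_{t,i}$. The server updates the parameters, draws an auxiliary gradient $g_t$ at $w_t$, and records *scores*:
$$w_{t+1}=w_t-\gamma_t\sum_{i=1}^m q_{t,i}h_{t,i},\qquad s_{t,i}=\langle h_{t,i},g_t\rangle .$$
We set $s_{t,i}=0$ for $t<0$, and write $\mathcal F_t$ for the history before round $t$. We drop the index $i$ when discussing one worker.

A *rule with memory* $N\ge1$ is a bounded measurable function $\phi:[-1,1]^N\to\mathbb R$. It assigns the reputation
$$q_t=\phi(s_{t-1},\dots,s_{t-N}).$$
The rule is *linear* if $\phi(x)=\sum_jk_jx_j$. For comparison, ByGARS++ with forgetting rate $\alpha\in(0,1]$ uses $q_0=0$ and $q_{t+1}=(1-\alpha)q_t+\alpha s_t$.

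## 4 Algorithm

For each worker and each integer $u$, open an account with balance $W^u_0=1$. In round $u+j$, for $0\le j\le N$, it stakes an amount $B^u_j$ that depends only on $j$ and $s_u,\dots,s_{u+j-1}$. With a fee $\delta\ge0$, the balance becomes
$$W^u_{j+1}=W^u_j+B^u_j(s_{u+j}-\delta).$$
The account closes with balance $Z^u=W^u_{N+1}$. The reputation is the total stake,
$$q_t=\sum_{j=0}^NB^{t-j}_j ,$$
which has memory $N$. Let $U_t=\sum_{j=0}^NW_j^{t-j}$ be the total open balance. In each round one account closes and one opens, so for every sequence of scores
$$q_t(s_t-\delta)=U_{t+1}-U_t+Z^{t-N}-1. \tag{1}$$

### 4.1 ByBET

Take $\delta=0$ and a *payoff* $\Psi:[-1,1]^{N+1}\to[0,\infty)$ that is affine in each variable, with $\Psi(0)=1$. Set
$$W^u_j=\Psi(s_u,\dots,s_{u+j-1},0,\dots,0),$$
and let $B^u_j$ be the coefficient of $s_{u+j}$ in $W^u_{j+1}$. Write $\psi(v)=\Psi(v,\dots,v)$. We use three payoffs.

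**ByBET** uses $\Psi_+(y)=\prod_{j=0}^N(1+y_j)$. Its rule is
$$\phi_+(x)=\sum_{j=0}^N\prod_{k=1}^j(1+x_k).$$

> **Algorithm 1: ByBET.** In round $t$:
> 1. For each worker, set $q_{t,i}\leftarrow1$. For $k=N,\dots,1$, set $q_{t,i}\leftarrow1+(1+s_{t-k,i})\,q_{t,i}$.
> 2. Receive the messages and send out $w_{t+1}=w_t-\gamma_t\sum_iq_{t,i}h_{t,i}$.
> 3. Draw $g_t$, store the scores $s_{t,i}$, and erase the scores $s_{t-N,i}$.

Steps 1 and 3 can run while the workers compute.

**Signed ByBET** uses $\Psi_\pm(y)=\frac12(\Psi_+(y)+\Psi_+(-y))$. Its rule is $\frac12(\phi_+(x)-\phi_+(-x))$. Like ByGARS++, it exploits sign-flipped gradients through negative weights.

**The triangular rule** uses $\Psi(y)=1+\lceil N/2\rceil^{-1}\sum_{j<k}y_jy_k$. This payoff is minimized at a vertex of the cube. There
$$\sum_{j<k}y_jy_k=\tfrac12\Big(\big(\textstyle\sum_jy_j\big)^2-N-1\Big)\ge-\lceil N/2\rceil,$$
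so $\Psi\ge0$. The rule is linear, with $k_j=(N+1-j)/\lceil N/2\rceil$, and $\psi(v)=1+N'v^2$.

### 4.2 Capped ByBET

The weights of ByBET can be exponentially large in $N$. To allow larger step sizes, choose a fraction $\eta>0$ with $\eta(1+\delta)<1$ and a cap $M\ge1$, and stake
$$B^u_j=\eta\,W^u_j\,\mathbf 1\{W^u_j\le M\}.$$
An account that exceeds the cap stops betting. Thus $0\le W^u_j\le2M$ and $0\le q_t\le(N+1)M$. The fee will pay for the curvature of $F$.

## 5 Convergence and optimality of ByBET

**Assumption 1.** $F$ is bounded below and $\nabla F$ is 1-Lipschitz. All messages and auxiliary gradients have norm at most 1, and
$$\mathbb E[g_t\mid\mathcal F_t,h_{t,1},\dots,h_{t,m}]=\nabla F(w_t).$$

The constants are set to 1 by rescaling, and the server can clip oversized messages. It follows that $\|\nabla F\|\le1$. Convexity is not assumed.

**Assumption 2.** Fix $\kappa\in(0,1]$. Each regular worker has a constant $\kappa_i$ with $\mathbb E[h_{t,i}\mid\mathcal F_t]=\kappa_i\nabla F(w_t)$. In the *oriented model*, $\kappa_i\in[\kappa,1]$. In the *signed model*, $|\kappa_i|\in[\kappa,1]$. The attackers may collude, and may use the whole past and the current regular messages.

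Benign workers have $\kappa_i=1$, and Table 1 is the case $\kappa=1$. The scaled adversaries of [1] are regular workers of the signed model.

An *instance* is a loss, a starting point, gradient distributions and an attack that satisfy these assumptions. Except in Theorem 3, fix any nonincreasing step sizes with $\sum\gamma_t=\infty$ and $\sum\gamma_t^2<\infty$. The *error* of a rule is the least $e$ such that, in every instance,
$$\limsup_{T\to\infty}\frac{\sum_{t<T}\gamma_t\|\nabla F(w_t)\|^2}{\sum_{t<T}\gamma_t}\le e\quad\text{almost surely.}$$
A rule *breaks down* if its error is 1, the value obtained by never moving. Throughout, $\epsilon\in(0,1)$ and $\rho=\kappa\epsilon^2$.

**Theorem 1.** *Let $\Psi=\Psi_+$ in the oriented model and $\Psi=\Psi_\pm$ in the signed model.*

*(a) If $n\Psi(\rho,\dots,\rho,\rho)\ge m$, the rule built from $\Psi$ has error at most $\epsilon^2$.*

*(b) If $n\Psi(\rho,\dots,\rho,\kappa\epsilon)\le m$, every rule with memory $N$ has error at least $\epsilon^2$, even for convex losses in one dimension.*

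*Consequently, some rule with memory $N$ avoids breakdown if and only if*
$$(1-f)(1+\kappa)^{N+1}>1\quad\text{(oriented)},\qquad (1-f)\,\frac{(1+\kappa)^{N+1}+(1-\kappa)^{N+1}}2>1\quad\text{(signed)}.$$
*For fixed $f$ and $\kappa$, as $N\to\infty$, the optimal errors are asymptotic to $\Lambda/(\kappa N)$ and $\operatorname{arcosh}(m/n)/(\kappa N)$, respectively.*

The optimal rules do not depend on $f$ or $\kappa$, while part (b) also covers rules that do.

**Theorem 2.** *The following hold in both models.*

*(a) The triangular rule has error at most $\kappa^{-1}\sqrt{b/(nN')}$. Every linear rule with memory $N$ has error at least $\epsilon^2$ if*
$$nN'\rho^2\le b\Big(1-\frac{2(1-\epsilon^2)}{N\epsilon^2}\Big).$$
*Hence the triangular rule is asymptotically optimal among linear rules, and the best linear breakdown point is $N'\kappa^2/(1+N'\kappa^2)$.*

*(b) ByGARS++ with forgetting rate $\alpha$ has error at most $\kappa^{-1}\sqrt{\frac{b\alpha}{n(2-\alpha)}}$. The ratio of its error to this bound tends to 1 as $\alpha\to0$.*

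The proof is in Appendix A.

To measure speed, work in the oriented model with a constant step size satisfying $\gamma\sup|\phi|\le1$. One message then moves the parameters by at most the inverse smoothness constant. Let $\tau$ be the first $t$ with $\|\nabla F(w_t)\|<\epsilon$, and let $\Delta=F(w_0)-\inf F$. Define
$$T_N(\epsilon)=\inf_{\phi,\gamma}\ \sup_{\text{instances}}\frac{\mathbb E\tau}{1+\Delta},\qquad I(\theta)=\tfrac{1+\theta}2\log(1+\theta)+\tfrac{1-\theta}2\log(1-\theta),$$
where $\phi$ ranges over rules with memory $N$.

**Theorem 3.** *Fix $n,b,\kappa$. Let $\epsilon$ depend on $N$, and put $\theta=\Lambda/(N\kappa\epsilon^2)$. If $\limsup\theta<1$ and $N\theta^2/\log N\to\infty$, then*
$$\log T_N(\epsilon)=(1+o(1))\,N\,I(\theta).$$
*Capped ByBET attains this exponent.*

The proof is in Appendix B. Since $I(\theta)\sim\theta^2/2$ near zero, a time budget $T$ with $\log N\ll\log T\ll N$ corresponds to
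$$\epsilon^2\sim\frac{\Lambda}{\kappa\sqrt{2N\log T}}.$$
As $\epsilon^2$ approaches the optimum of Theorem 1, the time grows to $2^{(1+o(1))N}$.

### Proof of Theorem 1

Write $X_t\simeq Y_t$ if $\sum_t\gamma_t(X_t-Y_t)$ converges almost surely. Write $X_t\lesssim Y_t$ if its partial sums are almost surely bounded above.

**Lemma 1.** *Let $|X_t|$ be bounded by a constant. Then $X_{t+1}\simeq X_t$ and $\gamma_tX_t\simeq0$. If $X_t$ is $\mathcal F_{t+k}$-measurable for a fixed $k$, then $X_t\simeq\mathbb E[X_t\mid\mathcal F_t]$.*

*Proof.* The first claim is Dirichlet's test, and the second follows from $\sum\gamma_t^2<\infty$. For the third, split $X_t-\mathbb E[X_t\mid\mathcal F_t]$ into the terms $\mathbb E[X_t\mid\mathcal F_{t+j+1}]-\mathbb E[X_t\mid\mathcal F_{t+j}]$ with $0\le j<k$. For each $j$, their weighted partial sums over $t$ form an $L^2$-bounded martingale. ∎

For any bounded reputations, $\|w_{t+1}-w_t\|=O(\gamma_t)$. Also $s_{t,i}$ and $\langle h_{t,i},\nabla F(w_t)\rangle$ have the same conditional mean given $\mathcal F_t$. Smoothness and Lemma 1 therefore give
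$$\frac{F(w_t)-F(w_{t+1})}{\gamma_t}\simeq\sum_iq_{t,i}s_{t,i}. \tag{2}$$
Since $F$ is bounded below, it follows that
$$\sum_iq_{t,i}s_{t,i}\lesssim0. \tag{3}$$

**Part (a).** The argument applies to all three payoffs of Section 4.1. By (1) and Lemma 1, every worker satisfies
$$q_ts_t\simeq Z^t-1\simeq\mathbb E[Z^t\mid\mathcal F_t]-1 .$$
For an attacker we use only $Z^t\ge0$.

For a regular worker, put $\mu_t=\mathbb E[s_t\mid\mathcal F_t]=\kappa_i\|\nabla F(w_t)\|^2$. Then $\mu_{t+j}=\mu_t+O(\gamma_t)$ for $0\le j\le N$. Condition $Z^t=\Psi(s_t,\dots,s_{t+N})$ on $\mathcal F_{t+N},\dots,\mathcal F_t$ in turn. Since $\Psi$ is affine in each variable, each step replaces one score by $\mu_t$ at a cost of $O(\gamma_t)$. Thus
$$\mathbb E[Z^t\mid\mathcal F_t]=\psi(\mu_t)+O(\gamma_t).$$

The polynomial $\psi$ is convex and strictly increasing on $[0,\infty)$. For the payoffs used in the signed model it is also even. Hence $\psi(\mu_t)\ge\psi(\kappa\|\nabla F(w_t)\|^2)$, and (3) gives
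$$n\,\psi\big(\kappa\|\nabla F(w_t)\|^2\big)\lesssim m .$$
Divide the partial sums by $\sum_{t<T}\gamma_t$ and apply Jensen's inequality. We obtain
$$\text{error}\le\kappa^{-1}\psi^{-1}(m/n), \tag{4}$$
which proves (a).

**Part (b).** All our lower bounds use the following problem. Let $d=1$, $F(0)=0$ and
$$F'(w)=\max(-\epsilon,\min(w,\epsilon)).$$
Regular workers send independent random signs with means $\kappa_iF'(w_t)$. The auxiliary gradient is a fresh random sign with mean $F'(w_t)$.

Until $w_t$ first falls below $\epsilon$, the run agrees with the *slope process*, in which $F'$ is replaced by the constant $\epsilon$. Our attacks depend only on past scores and fresh randomness. The law of the increments of the slope process therefore does not depend on $w_0$.

**Lemma 2.** *If $\sum_iq_{t,i}s_{t,i}\lesssim0$ in the slope process, the rule has error at least $\epsilon^2$.*

*Proof.* Relation (2) also holds for the loss $\epsilon w$. It shows that $\sup_t(w_0-w_t)$ is almost surely finite, and the law of this supremum does not depend on $w_0$. For large $w_0$, with probability at least $1/2$, we have $w_t\ge\epsilon$ for all $t$. On that event the actual run has $F'(w_t)=\epsilon$ forever. ∎

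Write a point of $\{\pm1\}^{N+1}$ as $y=(x,z)$, where $x$ stands for the last $N$ scores and $z$ for the next one. Call a probability law $Q$ on this cube *admissible* if it is everywhere positive, invariant under permutations of the coordinates, and satisfies $|\mathbb E_Q[z\mid x]|\le\epsilon$ for all $x$. Define the linear functional
$$\Gamma(Q)=\sum_{x,z}Q(x,z)\,\phi(x)\,z .$$
Let $P_v$ be the law of independent signs with mean $v$. Note that $\Gamma(P_0)=0$ for every rule.

**Lemma 3.** *Let $Q$ be admissible. In the slope process, an attacker can ensure that its window $x_t=(s_{t-1},\dots,s_{t-N})$ satisfies*
$$\mathbb E[q_ts_t\mid\mathcal F_t]=\Gamma(Q)+V(x_t)-\mathbb E[V(x_{t+1})\mid\mathcal F_t]\qquad(t\ge N) \tag{5}$$
*for some function $V$ on $\{\pm1\}^N$. In particular, $q_ts_t\simeq\Gamma(Q)$. The same conclusions hold for a regular worker with $\kappa_i=\pm\kappa$ and $Q=P_{\pm\rho}$.*

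*Proof.* The attacker sends fair signs for $N$ rounds. After that it sends a fresh sign with mean $\mathbb E_Q[z\mid x=x_t]/\epsilon$. Given $\mathcal F_t$, its next score then has law $Q(\cdot\mid x_t)$. A regular worker's score has this property for $Q=P_{\pm\rho}$.

Thus $x_t$ is a finite Markov chain, irreducible because $Q$ is positive. By permutation invariance, the $x$-marginal of $Q$ is its stationary law. Equation (5) is the Poisson equation of this chain for the function $\phi(x)\mathbb E_Q[z\mid x]$, whose stationary mean is $\Gamma(Q)$. It is solvable for every finite irreducible chain. Lemma 1 then gives $q_ts_t\simeq\Gamma(Q)$. ∎

The attackers now make the pooled records of all workers look like fair coin tosses. Define
$$Q(y)=2^{-(N+1)}\,\frac{m-n\Psi(\rho y)}b .$$
This function is permutation invariant, and it sums to 1 because $\Psi(0)=1$. Write
$$m-n\Psi(\rho x,v)=c_0(x)-v\,c_1(x).$$
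The coefficients of $\Psi$ are nonnegative. So the hypothesis of (b) makes this expression nonnegative at $v=\pm\kappa\epsilon$, which gives $c_0\ge\kappa\epsilon|c_1|$. It also gives
$$c_0\ge m-n\Psi(\rho,\dots,\rho,0)>0.$$
Hence $\rho|c_1|\le\epsilon c_0<c_0$. It follows that $Q$ is positive and that $|\mathbb E_Q[z\mid x]|=\rho|c_1|/c_0\le\epsilon$. So $Q$ is admissible, and we let every attacker use it.

In the oriented model, take all $\kappa_i=\kappa$. Then $nP_\rho+bQ=mP_0$, so
$$\sum_iq_{t,i}s_{t,i}\simeq n\Gamma(P_\rho)+b\Gamma(Q)=0 .$$
In the signed model, $\frac n2(P_\rho+P_{-\rho})+bQ=mP_0$. So one of the two numbers $n\Gamma(P_{\pm\rho})+b\Gamma(Q)$ is at most zero, and we give all regular workers the corresponding value $\kappa_i=\pm\kappa$. In both models Lemma 2 proves (b).

**Consequences.** If $n\psi(\kappa)>m$, then (a) applies to some $\epsilon<1$. If $n\psi(\kappa)\le m$, then (b) applies to every $\epsilon<1$. Finally, put $\rho=a/N$ with $a>0$ fixed. The values of $\Psi$ in (a) and (b) both tend to $e^a$ for $\Psi_+$, and to $\cosh a$ for $\Psi_\pm$. This gives the asymptotic errors. ∎

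## 6 Discussion

**An example.** Take one benign worker and seven attackers, the population in the first experiment of [1]. ByBET avoids breakdown with memory 3, and no rule does so with memory 2. Linear rules need memory 8. The least memory that gives error $0.01$ lies between 200 and 208, while linear rules need more than 69,000. These are long-run guarantees, and Theorem 3 shows that operating near the minimal memory is very slow.

**Changing roles.** The proof of (4) needs only that, for each $t$, some $\mathcal F_t$-measurable set of $n$ workers stays regular during rounds $t,\dots,t+N$. The guarantee can therefore hold even when every worker is compromised infinitely often.

**Comparing workers.** In the oriented model with $\kappa=1$, the breakdown point cannot be raised by normalizing or ranking reputations. Suppose only that workers with the same last $N$ messages receive the same weight. Use the problem of part (b) with $\epsilon=1$ and $w_0\ge1$, so that benign workers send $+1$.

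If $m\ge2^{N+1}n$, assign $n$ workers to each sign pattern of period $N+1$, with the benign workers taking the all-plus pattern. Any remaining attackers send zero. In round $t$, pair the patterns that differ only at position $t\bmod(N+1)$. Paired workers have equal weights and send opposite messages, so the parameters never move.

**Scope.** Our lower bounds concern reputation rules. They do not apply to a server that tests current messages or steps along $g_t$ itself. As in the analysis of [1], the auxiliary gradients are conditionally unbiased, so overfitting to a reused auxiliary set is not modeled.

## 7 Conclusion

We found the optimal way to turn a finite record of auxiliary tests into aggregation weights. Compounding the scores lets each benign worker offset exponentially many attackers in the memory length, while linear averaging offsets only linearly many. It also lowers the error from order $N^{-1/2}$ to order $N^{-1}$, at a cost in time that Theorem 3 determines. It remains open whether rules that compare workers can lower the error further when the auxiliary gradients are noisy.

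## References

[1] J. R. Regatti, H. Chen, A. Gupta. ByGARS: Byzantine SGD with arbitrary number of attackers. arXiv:2006.13421, 2020.

[2] P. Blanchard, E. M. El Mhamdi, R. Guerraoui, J. Stainer. Machine learning with adversaries: Byzantine tolerant gradient descent. NeurIPS, 2017.

[3] D. Alistarh, Z. Allen-Zhu, J. Li. Byzantine stochastic gradient descent. NeurIPS, 2018.

[4] S. P. Karimireddy, L. He, M. Jaggi. Learning from history for Byzantine robust optimization. ICML, 2021.

[5] R. Dorfman, N. Yehya, K. Y. Levy. Dynamic Byzantine-robust learning: adapting to switching Byzantine workers. ICML, 2024.

[6] C. Xie, O. Koyejo, I. Gupta. Zeno: distributed stochastic gradient descent with suspicion-based fault-tolerance. ICML, 2019.

[7] X. Cao, M. Fang, J. Liu, N. Z. Gong. FLTrust: Byzantine-robust federated learning via trust bootstrapping. NDSS, 2021.

[8] G. Molodtsov, D. Medyakov, et al. Bant: Byzantine antidote via trial function and trust scores. arXiv:2505.07614, 2025.

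[9] ADAPT: change-point-aware client selection for Byzantine federated learning under non-stationary adversaries. arXiv:2612.34076, 2026.

[10] J. Schneider, K. Vodrahalli. Online learning with bounded recall. ICML, 2024.

[11] P. Resnick, R. Sami. The influence limiter: provably manipulation-resistant recommender systems. RecSys, 2007.

[12] T. M. Cover. Behavior of sequential predictors of binary sequences. Fourth Prague Conference on Information Theory, 1965.

[13] M. Kapralov, R. Panigrahy. Prediction strategies without loss. NeurIPS, 2011.

[14] S. W. Roberts. A comparison of some control chart procedures. Technometrics 8, 1966.

[15] P. J. Huber. A robust version of the probability ratio test. Annals of Mathematical Statistics 36, 1965.

[16] Q. Liu, A. Skrzypacz. Limited records and reputation bubbles. Journal of Economic Theory 151, 2014.

## A Proof of Theorem 2

**Part (a).** The upper bound is (4) with $\psi(v)=1+N'v^2$.

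For the lower bound, take all $\kappa_i=\kappa$ and put $k=\sum_jk_j$. Then $\Gamma(P_\rho)=k\rho^2$. If $k\le0$, the attackers use $P_0$, and Lemmas 2 and 3 apply.

If $k>0$, put $S=\sum_jy_j$ and $\lambda=\frac{1-\epsilon}{1+\epsilon}$, and let $Q(y)\propto\lambda^{|S|/2}$. Flipping one coordinate changes $|S|$ by 0 or 2, so $Q$ is admissible.

To bound $\mathbb E_QS^2$, first consider the law proportional to $\lambda^{|S|/2}$ on all integers of the parity of $N+1$. Summing geometric series gives its second moment as
$$\mathbf 1\{N\text{ even}\}+\frac{8\lambda}{(1-\lambda)^2}=\mathbf 1\{N\text{ even}\}+\frac{2(1-\epsilon^2)}{\epsilon^2}.$$
The law of $S$ under $Q$ is this law reweighted by binomial coefficients. These are nonincreasing in $|S|$, so $\mathbb E_QS^2$ is no larger. The common value $R=\mathbb E_Q[y_jy_l]$, $j\ne l$, therefore satisfies
$$R=\frac{\mathbb E_QS^2-(N+1)}{N(N+1)}\le-\frac1{N'}+\frac{2(1-\epsilon^2)}{N(N+1)\epsilon^2}\le-\frac1{N'}\Big(1-\frac{2(1-\epsilon^2)}{N\epsilon^2}\Big).$$
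Under the hypothesis, $n\Gamma(P_\rho)+b\Gamma(Q)=k(n\rho^2+bR)\le0$, and Lemmas 2 and 3 apply.

The correction $2(1-\epsilon^2)/(N\epsilon^2)$ vanishes as $\epsilon\to1$, which gives the breakdown point. It also vanishes as $N\to\infty$ with $\epsilon^2$ of order $N^{-1/2}$, which gives asymptotic optimality.

**Part (b).** Here $|q_t|\le1$. Expanding the recursion verifies
$$q_ts_t=\frac{q_{t+1}^2-q_t^2}{2\alpha}+\frac{(q_{t+1}+q_t)^2}{2(2-\alpha)}-\frac{\alpha s_t^2}{2-\alpha}. \tag{6}$$
So every worker satisfies $-\frac{\alpha}{2-\alpha}\lesssim q_ts_t$. For a regular worker, $\mu_{t+1}-\mu_t=O(\gamma_t)$ and Lemma 1 give
$$q_ts_t\simeq q_t\mu_t=\mu_ts_t-\frac{\mu_t(q_{t+1}-q_t)}\alpha\simeq\mu_t^2 .$$
By (3), $n\kappa^2\|\nabla F(w_t)\|^4\lesssim\frac{b\alpha}{2-\alpha}$. Jensen's inequality gives the upper bound.

For the attack, let $\alpha\le1/2$ and all $\kappa_i=\kappa$, and work in the slope process. Each attacker sends $-\operatorname{sign}q_t$, with $\operatorname{sign}0=1$. Put $a_t=|q_t|/\alpha$ and $r_t=(1-\alpha)a_t$, so that $a_{t+1}=|r_t-g_t|$. The second derivative of $|v|^3$ is 6-Lipschitz, so
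$$\mathbb E[a_{t+1}^3\mid\mathcal F_t]\le r_t^3-3\epsilon r_t^2+3r_t+1\le a_t^3-\frac{3\epsilon}2r_t^2+\frac5{2\epsilon}.$$
Lemma 1 gives $r_t^2\lesssim5/(3\epsilon^2)$, and hence $q_t^2\lesssim7\alpha^2/\epsilon^2$. Since $s_t^2=1$, (6) now yields
$$\sum_iq_{t,i}s_{t,i}\lesssim n\rho^2-\frac{b\alpha}{2-\alpha}\Big(1-\frac{14\alpha}{\epsilon^2}\Big).$$
Let $\epsilon^2$ be $c$ times the upper bound, for a fixed $c\in(0,1)$. Then $\alpha/\epsilon^2\to0$, so the right side is negative for small $\alpha$. Lemma 2 completes the proof. ∎

## B Proof of Theorem 3

We have $\rho=\Lambda/(N\theta)$, so $\rho/\theta\to0$ and $\epsilon\to0$. Fix a small $\zeta\in(0,1)$ with $(1+\zeta)\limsup\theta<1$, and let $N$ be large. Constants in $O(\cdot)$ do not depend on $N$.

**Upper bound.** Run Capped ByBET with
$$\eta=(1+\zeta)\theta,\qquad\delta=N^{-2},\qquad M=e^{(1+\zeta)NI(\eta)},\qquad\gamma=\frac{\delta}{m(N+1)M}.$$
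Then $\gamma\sup|\phi|\le1$. Put $A(s)=1+\eta(s-\delta)$ and
$$G(y)=\min\Big(M,\prod_{j=0}^NA(y_j)\Big),\qquad \bar G=\mathbb E_{P_\rho}G .$$

*Step 1: a regular account.* Every account satisfies $Z^u\ge G(s_u,\dots,s_{u+N})$. Indeed, it either stops above $M$ or closes at the full product.

The function $G$ is concave and nondecreasing in each variable. Any such function $\chi$ of one variable satisfies
$$\mathbb E\chi(s)\ge\tfrac{1+\rho}2\chi(1)+\tfrac{1-\rho}2\chi(-1)$$
whenever $s\in[-1,1]$ has mean at least $\rho$. Apply this to the coordinates from last to first, noting that averaging preserves both properties. If each score has conditional mean at least $\rho$, we obtain
$$\mathbb E[Z^u\mid\mathcal F_u]\ge\bar G. \tag{7}$$

*Step 2: the value of $\bar G$.* Let $\xi$ be a sign with mean $\rho$, and put $a=\mathbb EA(\xi)=1+\eta(\rho-\delta)$. Since $\eta\rho=(1+\zeta)\Lambda/N$, we have $a^{N+1}\to e^{(1+\zeta)\Lambda}$.

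Let $\tilde P$ be the product law with density $\prod_j(A(y_j)/a)$ relative to $P_\rho$. Under $\tilde P$, the variables $\log A(y_j)$ are independent and of size $O(\eta)$. Their mean is
$$\frac{\mathbb E[A(\xi)\log A(\xi)]}a=\frac{I(\eta)+O(\eta\rho+\eta\delta)}{a}=I(\eta)+O(1/N).$$
Their sum thus has mean $NI(\eta)+O(1)$ and variance $O(N\eta^2)$. As $I(\eta)\ge\eta^2/2$ and $N\eta^2\to\infty$, Chebyshev's inequality gives $\tilde P(\prod_jA(y_j)\le M)\to1$. Hence
$$\bar G\ge a^{N+1}\,\tilde P\Big(\prod_jA(y_j)\le M\Big)\longrightarrow(m/n)^{1+\zeta}.$$
In particular, $n\bar G-m$ is bounded below by a positive constant.

*Step 3: descent.* The weights are nonnegative and $\gamma\sum_iq_{t,i}\le\delta$. By smoothness,
$$F(w_t)-F(w_{t+1})\ge\gamma\sum_iq_{t,i}\big(\langle h_{t,i},\nabla F(w_t)\rangle-\delta\big).$$
For an integer $T$, put $\sigma=\min(\tau,T)$. Summing and taking expectations gives
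$$\Delta/\gamma\ge\sum_i\mathbb E\sum_{t<\sigma}q_{t,i}(s_{t,i}-\delta).$$

For the analysis, replace every score from round $\sigma$ onward by 1. This leaves the sums unchanged. All regular scores at times $t\ge0$ now have conditional mean at least $\rho$. By (1) and $0\le W^u_j\le2M$, each worker satisfies
$$\sum_{t<\sigma}q_t(s_t-\delta)\ge\sum_{0\le u<\sigma}(Z^u-1)-4(N+1)M .$$
The event $\{u<\sigma\}$ lies in $\mathcal F_u$. Use (7) for regular workers and $Z^u\ge0$ for attackers to get
$$\Delta/\gamma\ge(n\bar G-m)\,\mathbb E\sigma-4m(N+1)M .$$
Letting $T\to\infty$ gives $\mathbb E\tau=O(N^3M)(1+\Delta)$. Therefore
$$\log T_N(\epsilon)\le(1+\zeta)\,N\,I\big((1+\zeta)\theta\big)+O(\log N). \tag{8}$$

**Lower bound.** Fix $\phi$ and $\gamma$ with $\gamma\sup|\phi|\le1$. Use the problem of Theorem 1(b), with all $\kappa_i=\kappa$. Define
$$\ell(y)=\prod_{j=0}^N(1+\rho y_j),\qquad K=e^{(1-\zeta)\Lambda},\qquad\beta=\mathbb E_{P_0}(\ell-K)_+ .$$

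*Step 1: $\beta$ is small.* Let $\theta'=(1-\zeta)N\theta/(N+1)$, so that $K=e^{\rho(N+1)\theta'}$. Let $\lambda=\operatorname{artanh}\theta'$, which is at least $\rho$ for large $N$. With $S=\sum_jy_j$ we have $\ell\le e^{\rho S}$, and so
$$(\ell-K)_+\le Ke^{\lambda(S-(N+1)\theta')}.$$
Since $\lambda\theta'-\log\cosh\lambda=I(\theta')$, taking expectations gives
$$\beta\le Ke^{-(N+1)I(\theta')}\longrightarrow0. \tag{9}$$

*Step 2: the attack.* Define
$$Q(y)=2^{-(N+1)}\,\frac{m-n\beta-n\min(\ell(y),K)}b .$$
It is permutation invariant, and sums to 1 because $\mathbb E_{P_0}\min(\ell,K)=1-\beta$. Since $nK<m$ and $\beta\to0$, the numerator is bounded below by a positive constant. Flipping one coordinate changes it by $O(\rho)$. Thus $|\mathbb E_Q[z\mid x]|=O(\rho)=o(\epsilon)$, and $Q$ is admissible. Let all attackers use it.

Relative to $P_0$, the measure $nP_\rho+bQ$ has density $m-n\beta+n(\ell-K)_+$. As $\Gamma(P_0)=0$,
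$$\gamma\big(n\Gamma(P_\rho)+b\Gamma(Q)\big)\le n\beta\,\gamma\sup|\phi|\le n\beta .$$

*Step 3: optional stopping.* Let $V_i$ be the function in (5) for worker $i$. In the slope process,
$$\epsilon w_t+n\beta t-\gamma\sum_iV_i(x_{t,i}),\qquad t\ge N,$$
is then a submartingale with bounded increments. Let $\tau'$ be the first $t$ with $w_t<\epsilon$. We have $\tau'\le\tau$, and $\tau'>N$ for large $w_0$.

If $\mathbb E\tau'=\infty$, there is nothing to prove. Otherwise, optional stopping gives
$$n\beta\,\mathbb E\tau'\ge\epsilon w_0-C,$$
with $C$ independent of $w_0$. Since $\Delta\le\epsilon w_0$, letting $w_0\to\infty$ shows that the supremum of $\mathbb E\tau/(1+\Delta)$ is at least $1/(n\beta)$. By (9),
$$\log T_N(\epsilon)\ge(N+1)\,I(\theta')-\log m. \tag{10}$$

The function $I(v)/v^2$ extends to a positive continuous function on $[0,1]$. Hence $I(c\theta)/I(\theta)\to1$ as $c\to1$, uniformly over our range of $\theta$. Also $\log N=o(NI(\theta))$. Divide (8) and (10) by $NI(\theta)$, let $N\to\infty$, and then let $\zeta\to0$. ∎
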